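# A second-moment proof of the risk expansion for kernel regression on closed Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Pelletier's expansions of the bias, variance, mean squared error and mean integrated squared error of the kernel regression estimator on a closed Riemannian manifold of dimension $d$. As in the original results, the kernel is nonnegative, continuous and compactly supported, the design density is positive, the density and the regression function are twice continuously differentiable, and $h_n\to0$ with $nh_n^d\to\infty$. The random denominator is handled by one leave-one-out inequality, so no moment above the second, tail bound or limit theorem is needed. The response need not be bounded. It suffices that it be square integrable with a continuous conditional second moment, or a locally bounded one in the case of the bias.

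*Index Terms* — **Kernel regression, Riemannian manifolds, Ratio estimators, Mean integrated squared error.**

## 1 Introduction

Regressors such as directions and orientations take their values in curved spaces. For a regressor on a closed Riemannian manifold, Pelletier [11] defined a Nadaraya–Watson estimator from the geodesic kernels of [10]. He obtained the leading terms of its bias, variance and quadratic risk, and deduced the rate $n^{-4/(d+4)}$. Khardani and Yao [8] later studied a recursive version. Lee, Ryu, Lee and Jeon [9] prove asymptotic normality under a conditional moment of order greater than two.

The difficulty in the risk expansion is that the estimator is a ratio whose denominator may be arbitrarily small. Following Collomb [4], the proof in [11] computes the means, variances and covariance of the numerator and denominator, and expands the reciprocal of the denominator to second order. For the variance of the ratio, it quotes a formula from [12] that includes the remainder estimate. Squaring such an expansion brings in fourth moments of the denominator. Doukhan and Lang [5] lower this requirement by interpolation, but still use moments of order greater than two. They obtain limiting constants through convergence in law and uniform integrability.

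More elementary arguments are known for upper bounds. Hartley and Ross [7] write the bias of a ratio as a covariance, and the first-order identity behind their formula is used in [1] to bound the error of self-normalized importance sampling. For kernels with values in $\{0,1\}$, one can condition on the design and use an inverse moment of the binomial law [3]; see [13] and [6, Lemma 4.1 and Theorem 5.2].

In this paper, we combine these elementary ideas to obtain the exact constants. Conditioning and the inverse moment are applied to the *remainder* of the first-order identity, instead of to the estimator. Constant factors lost in bounding the remainder do no harm, and the leading term is a sum of independent variables. We claim no novelty for the separate ingredients, but we have not found this use of them in the literature. It proves Theorems 3.3–3.6 and Corollary 3.7 of [11] in full, without requiring a bounded response.

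Section 2 sets out the estimator and the hypotheses. Section 3 contains two lemmas, followed by the pointwise and integrated expansions. Section 4 comments on the scope of the argument.

## 2 Definitions and assumptions

Let $(M,g)$ be a closed Riemannian manifold of dimension $d$, with distance $d_g$, volume measure $v_g$ and injectivity radius $\mathrm{inj}_g(M)>0$. We identify $T_pM$ with $\mathbb R^d$ by an orthonormal basis and write $B(1)$ for its closed unit ball.

For $d_g(p,q)<\mathrm{inj}_g(M)$, the volume density $\theta_p(q)$ is the Jacobian of $\exp_p$. That is, $dv_g(q)=\theta_p(q)\,dx$ for $q=\exp_p(x)$. It is positive and jointly continuous, and
$$\theta_p(p)=1,\qquad \theta_p(q)=\theta_q(p).$$
The symmetry is [2, Lemma 6.12]. These standard facts are also the geometric input of [11].

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $M\times\mathbb R$. We suppose throughout that $\mathbb EY^2<\infty$ and that $X$ has a density $f$ with respect to $v_g$. Put
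$$r(q)=\mathbb E[Y\mid X=q],\qquad \varphi(q)=\mathbb E[Y^2\mid X=q],\qquad s=rf.$$
The kernel and the bandwidth $h=h_n>0$ satisfy:

**(K)** $K:\mathbb R_+\to\mathbb R_+$ is continuous, vanishes outside $[0,1]$, and $\int_{B(1)}K(\|u\|)\,du=1$;

**(A0)** $h<\mathrm{inj}_g(M)$;

**(A1)** $h\to0$ and $N:=nh^d\to\infty$.

Given $p\in M$, define the weight function
$$W(q)=\frac1{\theta_q(p)}K\left(\frac{d_g(p,q)}h\right)\quad\text{if } d_g(p,q)\le h,$$
and $W(q)=0$ otherwise. Set $W_i=W(X_i)$ and $S=\sum_{i=1}^nW_i$. The estimator of [11] is
$$r_n(p)=\frac1S\sum_{i=1}^nW_iY_i\quad\text{if }S>0,\qquad r_n(p)=0\quad\text{if }S=0.$$
It is square integrable, since $|r_n(p)|\le\max_i|Y_i|$.

To treat the pointwise and integrated results together, we state the remaining hypotheses on a nonempty compact set $C\subset M$:

**(A2)** $\varphi$ is bounded on a neighborhood of $C$;

**(A3)** $f$ is twice differentiable near $C$, its Hessian $\nabla^2f$ is continuous at each point of $C$, and $f>0$ on $C$;

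**(A4)** $r$ is twice differentiable near $C$, and $\nabla^2r$ is continuous at each point of $C$;

**(A5)** $\varphi$ is continuous at each point of $C$.

The pointwise results of [11] correspond to $C=\{p\}$, and the integrated ones to $C=M$. Our (A2) replaces the stronger assumption of [11] that $Y$ is bounded. It also follows from (A5).

The constants in the expansions are
$$\mu(p)=\frac1{2f(p)}\int_{B(1)}K(\|u\|)\,\big(\nabla^2s(p)-r(p)\nabla^2f(p)\big)(u,u)\,du,$$
$$\sigma^2(p)=\frac{\varphi(p)-r^2(p)}{f(p)}\int_{B(1)}K^2(\|u\|)\,du.$$
The formula for $\sigma^2(p)$ in Theorem 3.5 of [11] carries an additional factor $1/(nh^d)$. This is a misprint, as Theorem 3.4 there shows.

## 3 Convergence properties

Write
$$D=r_n(p)-r(p),\qquad A=\sum_{i=1}^nW_i\big(Y_i-r(p)\big),\qquad m=\mathbb ES.$$
We have $SD=A$, including when $S=0$, since both sides then vanish. Hence
$$mD=A+R,\qquad\text{where } R=(m-S)D. \tag{1}$$
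Lemma 3.1 evaluates $m$ and the mean and variance of $A$, by the usual computation in normal coordinates (compare [9, 11]). Lemma 3.2 bounds $R$.

All symbols $o$ and $O$ below are uniform in $p\in C$. The uniformity comes from Heine's theorem in the following form: if a function $F$ on a metric space is continuous at each point of a compact set $Q$, then $F(y)-F(x)\to0$ as the distance from $y$ to $x$ tends to zero, uniformly in $x\in Q$.

**Lemma 3.1 (Moments of the kernel sums.)** *Under (K) and (A0)–(A4),*
$$m=N\big(f(p)+o(1)\big),\qquad \mathbb EA=Nh^2\big(f(p)\mu(p)+o(1)\big),\qquad \operatorname{Var}A=O(N).$$
*If (A5) also holds, then $\operatorname{Var}A=N\big(f^2(p)\sigma^2(p)+o(1)\big)$.*

**Proof**

Let $j\in\{1,2\}$, and let $\psi$ be measurable and bounded on $\{W>0\}$. The symmetry of $\theta$ and the substitution $q=\exp_p(hu)$ give
$$n\,\mathbb E\big[W^j(X)\psi(X)\big]=N\int_{B(1)}K^j(\|u\|)\,\big(\psi f\theta_p^{1-j}\big)(\exp_p(hu))\,du. \tag{2}$$
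Taking $j=1$ and $\psi=1$ gives the formula for $m$.

For $\mathbb EA$, take $j=1$ and $\psi=r-r(p)$. The function $G=\psi f=s-r(p)f$ vanishes at $p$. Taylor's formula for $s$ and $f$ along the geodesic $t\mapsto\exp_p(tu)$ gives, uniformly in $u\in B(1)$,
$$G(\exp_p(hu))=h\langle\nabla G(p),u\rangle+\tfrac12h^2\,\nabla^2G(p)(u,u)+o(h^2).$$
Integrated against $K(\|u\|)$, the first term vanishes because it is odd, and the second gives $h^2f(p)\mu(p)$.

For the variance, take $j=2$ and $\psi=\varphi-2r(p)r+r^2(p)$, which is the conditional second moment of $Y-r(p)$. Then
$$\operatorname{Var}A=n\,\mathbb E\big[W^2(X)\psi(X)\big]-(\mathbb EA)^2/n.$$
The last term is $O(Nh^{d+4})=o(N)$. The integral in (2) is bounded under (A2). Under (A5) it tends to $\psi(p)f(p)\int_{B(1)}K^2(\|u\|)\,du=f^2(p)\sigma^2(p)$. □

**Lemma 3.2 (Size of the remainder.)** *Let $b,\omega\ge0$ and $c>0$. Suppose that $0\le W\le c\le m$ and $r^2(p)\le b$, and that $|r-r(p)|\le\omega$ and $\varphi\le b$ on $\{W>0\}$. Then $\operatorname{Var}S\le cm$ and*
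$$\mathbb ER^2\le c\,\omega^2m+4bc^2.$$

**Proof**

First, $\operatorname{Var}S\le\sum_i\mathbb EW_i^2\le cm$.

Next, condition on $X_1,\dots,X_n$. If $S>0$, then $D$ is an average of the conditionally independent variables $Y_i-r(p)$, with weights $w_i=W_i/S$. Its conditional mean is at most $\omega$ in absolute value, and its conditional variance is at most $b\sum_iw_i^2$. Since
$$\sum_iw_i^2\le\max_iw_i\le\min\Big(1,\frac cS\Big)\le\frac{2c}{c+S},$$
we obtain
$$\mathbb E[D^2\mid X_1,\dots,X_n]\le\omega^2+\frac{2bc}{c+S}. \tag{3}$$
This also holds if $S=0$, because then $D^2=r^2(p)\le b$.

Now $c+S-W_i\ge S$, and $W_i$ is independent of $S-W_i$. Therefore
$$1\ \ge\ \mathbb E\sum_{i=1}^n\frac{W_i}{c+S-W_i}\ =\ \sum_{i=1}^n\mathbb EW_i\;\mathbb E\frac1{c+S-W_i}\ \ge\ m\,\mathbb E\frac1{c+S}. \tag{4}$$
Writing $m-S=(c+m)-(c+S)$, expanding the square and using (4), we get
$$\mathbb E\frac{(m-S)^2}{c+S}=(c+m)^2\,\mathbb E\frac1{c+S}-(c+m)\le\frac{c\,(c+m)}m\le2c. \tag{5}$$
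Multiply (3) by $(m-S)^2$ and take expectations. By (5), $\mathbb ER^2\le\omega^2\operatorname{Var}S+4bc^2$, and the claim follows. □

The variance and the bias of $r_n$ now follow from (1), by taking standard deviations and expectations respectively.

**Theorem 3.3 (Pointwise bias and variance of $r_n$.)** *Under (K) and (A0)–(A4), uniformly in $p\in C$,*
$$\mathbb Er_n(p)-r(p)=\mu(p)h^2+o(h^2)+O\left(\frac1{nh^d}\right). \tag{6}$$
*If (A5) also holds, then, uniformly in $p\in C$,*
$$\operatorname{Var}r_n(p)=\frac{\sigma^2(p)}{nh^d}+o\left(\frac1{nh^d}\right). \tag{7}$$

**Proof**

By Lemma 3.1 and $\min_Cf>0$, the mean $m$ is of exact order $N$, so it tends to infinity. For large $n$, Lemma 3.2 therefore applies at every $p\in C$, with $c=2\max K$, a fixed $b$, and
$$\omega=\sup\{|r(q)-r(p)|:\ p\in C,\ d_g(p,q)\le h\}=o(1).$$
Hence $\mathbb ER^2=o(N)$.

*Proof of Eq. (7):* Since $\operatorname{Var}A=O(N)$, the Cauchy–Schwarz inequality gives $\operatorname{Cov}(A,R)=o(N)$. Thus (1) yields
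$$m^2\operatorname{Var}D=\operatorname{Var}A+o(N). \tag{8}$$
Under (A5), Lemma 3.1 turns this into (7).

*Proof of Eq. (6):* Equation (8) does not use (A5), and it shows that $\operatorname{Var}D=O(1/N)$. As in [7],
$$|\mathbb ER|=|\operatorname{Cov}(S,D)|\le\sqrt{cm\operatorname{Var}D}=O(1).$$
So (1) gives $\mathbb ED=\mathbb EA/m+O(1/N)$, and Lemma 3.1 gives (6). □

**Theorem 3.4 (Pointwise mean squared error.)** *Under (K), (A0), (A1) and (A3)–(A5), uniformly in $p\in C$,*
$$\mathbb E\big(r_n(p)-r(p)\big)^2=\mu^2(p)h^4+\frac{\sigma^2(p)}{nh^d}+o\left(h^4+\frac1{nh^d}\right).$$

**Proof**

Since (A5) implies (A2), Theorem 3.3 applies. The square of (6) is $\mu^2(p)h^4+o(h^4)+O(h^2/N+1/N^2)$, and the last term is $o(1/N)$ by (A1). Adding (7) gives the result. □

**Theorem 3.5 (MISE of $r_n$.)** *Assume (K), (A0) and (A1). Suppose that $f$ and $r$ are twice continuously differentiable on $M$, that $f>0$ on $M$, and that $\varphi$ is continuous on $M$. Then*
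$$\mathbb E\|r_n-r\|_{L^2(M)}^2=h^4\int_M\mu^2\,dv_g+\frac1{nh^d}\int_M\sigma^2\,dv_g+o\left(h^4+\frac1{nh^d}\right).$$

**Proof**

By Tonelli's theorem, the left side is the integral over $M$ of the pointwise mean squared error. Apply Theorem 3.4 with $C=M$. Its remainder is uniform, and $M$ has finite volume. □

**Corollary 3.6** *Under the hypotheses of Theorem 3.5, the choice $h\sim n^{-1/(d+4)}$ gives $\mathbb E\|r_n-r\|^2_{L^2(M)}=O(n^{-4/(d+4)})$.*

Indeed, $h^4$ and $1/(nh^d)$ are then both of that order.

## 4 Concluding remarks

**Remark 4.1** Bounding $\mathbb E[(m-S)^2D^2]$ by the Cauchy–Schwarz inequality would require fourth moments. Bounding $D$ by a constant, when $Y$ is bounded, gives only $O(N)$, which is the order of the leading term. Inequality (3) improves on this because $r$ is nearly constant on the window. What remains is the mean of $(m-S)^2/(c+S)$, and this involves only $\mathbb ES$ and $\mathbb E(c+S)^{-1}$.

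**Remark 4.2** Remark 4.2 of [11] allows a square integrable response provided that $n^{1-\alpha}h^d\to\infty$ for some $\alpha>0$. The results above show that this extra condition is unnecessary when $\varphi$ is locally bounded. For the variance, the mean squared error and the MISE, local boundedness already follows from the continuity of $\varphi$ assumed in [11].

**Remark 4.3** Lemma 3.2 involves no geometry, and Lemma 3.1 involves only points within distance $h$ of $C$. Theorems 3.3 and 3.4 therefore hold, with the same proofs, for a compact subset $C$ of any complete manifold with positive injectivity radius, including $\mathbb R^d$. This covers the extension indicated in Remark 4.1 of [11].
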